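# Time management in a fishing model with decreasing failure rates: a finite-horizon marginal value theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An angler has a fixed time in which to visit $m$ places in a prescribed order, without returning and without travel times. At each place he earns a nondecreasing concave utility of the total weight caught and pays a convex cost of time. Weights are i.i.d. The waiting times between catches are independent, with a failure rate that increases neither with the wait nor with the number of fish already taken. We prove that the value is a concave function of the available time and that a marginal rule with monotone giving-up times is optimal. A longer ticket stochastically lengthens the stays at all places jointly, although this fails along sample paths. For renewal catches with a continuous waiting-time law, concavity characterizes the class: the law has decreasing failure rate if and only if $\sup_{\tau\le t}E[N(\tau)-p\tau]$ is concave in $t\ge0$ for every $p>0$. Thus the converse of Brown's theorem on renewal functions, which is false as Brown conjectured it, becomes true when stopping is allowed.

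## 1 Introduction

This paper treats a multiple stopping version of the "fishing problem". The problem goes back to Starr [17] and was developed by Starr and Woodroofe [18] and by Kramer and Starr [13]; Ferguson [8] reviews this work. Karpowicz and Szajowski [10, 11] asked how a fixed time should be divided between two places at which fish are caught according to renewal processes. They characterized the optimal stopping times as maximizers in fixed point equations. In [10] the form of the rule is described only for exponential waiting times.

One would like to know when the answer is a marginal rule: leave as soon as the rate of gain at the present place falls to the value of time elsewhere. For deterministic concave gains and the long-run average criterion, this is Charnov's marginal value theorem [6]. McNair [14] and McNamara [15] gave stochastic versions for the same criterion, under which time has a constant price.

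With a deadline, the price of time is the derivative of the value of the remaining places, so we need that value to be concave. The usual arguments do not show this. Every catch resets the waiting time and may raise the catch rate, so the gain is not concave along paths. Even the one-place problem lies outside the monotone case of optimal stopping. Moreover, monotonicity need not pass from single to multiple stopping (Ano [1]).

The model is as follows. The angler holds a ticket for a time $t\le t_0$ and visits places $1,\dots,m$ in this order. Moving takes no time, and he may leave a place at once. The places are independent and their laws are known. We omit the index of the place when only one is being discussed, and we measure time from the arrival there.

The catches occur at the moments $T_n=S_1+\dots+S_n$, with $T_0=0$. The waiting times are independent and may be infinite. The variable $S_{n+1}$ has distribution function $F_n$, and $\bar F_n=1-F_n$. The weights $X,X_1,X_2,\dots$ are nonnegative, i.i.d. and independent of the waiting times. If $N(u)$ is the number of catches up to time $u$, the payoff for a stay of length $u$ is

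$$R(u)=g(M(u))-c(u),\qquad M(u)=\sum_{n\le N(u)}X_n .$$

All these objects may differ from place to place. We make two assumptions.

**(A)** $\bar F_n(x)=\exp\big(-\int_0^x h_n\big)$, where $h_n(x)\ge0$ is nonincreasing in $x>0$ and in $n\ge 0$, and $\int_0^1h_0<\infty$.

**(B)** $g$ is continuous, nondecreasing and concave on $[0,\infty)$, with $Eg(X)<\infty$, and $c$ is continuous and convex on $[0,t_0]$.

For a renewal process, (A) says that the waiting time has decreasing failure rate (DFR). Examples are mixtures of exponential laws, and gamma and Weibull laws with shape at most one. The dependence on $n$ allows for depletion. A stock of $k$ fish with exponential capture times has $h_n=\lambda(k-n)^+$.

The main result, Theorem 3, solves the problem under (A) and (B) for every $m$. The values are concave, and the angler should leave when

$$\text{failure rate}\times\text{worth of the next catch}\ \le\ \text{marginal cost}+\text{marginal value of time at the later places}.$$

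The worth of a catch includes the value of the fresh start that it gives. The key step is Theorem 2: under (A) and any monotone giving-up rule, an angler who arrives later also departs later in distribution. Theorem 4 shows that, among renewal processes with a continuous waiting-time law, DFR is also necessary for concavity.

The closest earlier results belong to renewal theory. Brown [3] proved that for a DFR renewal process $EN(t)$ is concave and the time since the last renewal is stochastically nondecreasing; see also Kijima [12] and Shanthikumar [16]. His concavity theorem is the case $m=1$, $X=1$, $g(x)=x$, $c=0$ of Theorem 3. Brown [4] conjectured that concavity of $EN(t)$ implies DFR, and Yu [19] disproved this. Theorem 4 gives a converse that does hold. The dynamic programming scheme of Section 3 follows [10].

## 2 The optimization problem

A strategy is a vector of stays $(\tau_1,\dots,\tau_m)$ with $\sum_i\tau_i\le t$. Here $\tau_i$ is a stopping time for the catch times and weights at place $i$, given the observations made at the earlier places. The goal is to maximize $E\sum_iR_i(\tau_i)$.

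For a continuous function $W$ on $[0,t_0]$ put

$$(\Gamma W)(t)=\sup_{\tau\le t}E\,[R(\tau)+W(t-\tau)],$$

and define

$$V_{m+1}=0,\qquad V_i=\Gamma_iV_{i+1}.\tag{1}$$

We first check that these functions are finite and continuous. Let $\Delta(a)=E[g(a+X)-g(a)]$, and let $N^\circ$ be the renewal process with law $F_0$. Since $F_n\le F_0$, the number of catches within time $u$ after any catch, or after arrival, is stochastically at most $N^\circ(u)$. Concavity of $g$ then gives

$$Eg(M(u))-g(0)\le\Delta(0)\,EN^\circ(u)<\infty .$$

Hence $\sup_{u\le t_0}|R(u)|$ is integrable. For $t<t'$, a rule for horizon $t$ can be used with horizon $t'$, and a rule $\tau$ for $t'$ can be replaced by $\tau\wedge t$. Therefore

$$|\Gamma W(t')-\Gamma W(t)|\le E[g(M(t'))-g(M(t))]+\varepsilon_c(t'-t)+\varepsilon_W(t'-t),\tag{2}$$

where $\varepsilon_c$ and $\varepsilon_W$ are moduli of continuity. The catch times have no finite atoms, so $\Gamma W$ is continuous.

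Conditioning successively on the histories at the arrivals at places $m,m-1,\dots,1$ shows that no strategy earns more than $V_1(t)$. Equality holds for a strategy that attains the supremum in (1) at each place. It is therefore enough to solve the one-place problem for concave $W$ and to prove that $\Gamma$ preserves concavity.

## 3 Construction of the optimal stopping time at one place

Fix a horizon $b$ and a continuous convex function $C$ on $[0,b]$, with right derivative $C'$. The *problem $(b,C)$* is to maximize $E[g(M(\tau))-C(\tau)]$ over $\tau\le b$. For concave $W$, the choice $b=t$, $C(u)=c(u)-W(t-u)$ gives $\Gamma W(t)$.

The *state* $(n,a,z)$ means that the $n$-th catch has just occurred, at time $z$, and that the total weight is $a$. For $n=0$ it means that fishing begins at time $z$. The advantage of continuing over leaving at once is

$$Y_n(a,z)=\sup_{z\le\tau\le b}E_{n,a,z}\,[g(M(\tau))-g(a)-C(\tau)+C(z)].\tag{3}$$

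The worth of a further catch at time $u$ is

$$B_n(a,u)=\Delta(a)+E\,Y_{n+1}(a+X,u).\tag{4}$$

Both are nonnegative and bounded, uniformly in all their arguments.

We use the standard representation of stopping times of a marked point process (Brémaud [2]).

**Lemma 1.** *For every stopping time $\tau$ there are nonnegative random variables $r_n$, measurable with respect to the history at $T_n$, such that $\tau\wedge T_{n+1}=(T_n+r_n)\wedge T_{n+1}$ a.s. on $\{\tau\ge T_n\}$.*

Thus after each catch the angler fixes a deadline, and he leaves at that deadline unless another fish comes first. Any Borel functions $d_n(a,z)\in[z,b]$ define a *departure time* in this way. On the same sequence of catches, smaller deadlines give an earlier departure. We call the deadlines *monotone* if they are nonincreasing in $n$ and $a$ and nondecreasing in $z$.

For use in Section 6, Lemmas 2 and 3 assume only (B) and that the $F_n$ are continuous, with $F_n(0)=0$ and $F_n\le F_0$. The estimates of Section 2 hold in this generality. We say explicitly where (A) is needed.

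### 3.1 Fixed number of catches

Let $Y^K_n$ be the quantity (3) when only the first $K$ fish count. Then $Y_n^K(a,z)=C(z)-\min_{[z,b]}C$ for $n\ge K$. For $n<K$ define $B_n^K$ by (4), with $Y^K$ in place of $Y$.

**Lemma 2.** *The functions $Y_n^K$ are continuous, and for $n<K$*

$$Y_n^K(a,z)=\max_{z\le d\le b}\Big\{\int_0^{d-z}B_n^K(a,z+s)\,dF_n(s)-\int_z^d\bar F_n(u-z)C'(u)\,du\Big\}.\tag{5}$$

*Under (A), also $Y_n^K\ge Y_{n+1}^K$ for all $n$.*

*Proof.* The expression in braces is the expected gain from using the deadline $d$ and continuing optimally if a catch occurs by then. Equation (5) and continuity follow from Lemma 1 by backward induction.

For the last claim, rewrite (5) as

$$Y^K_n(a,z)-C(z)=\max_{z\le d\le b}E\,\Psi_d(z+S_{n+1}),\qquad
\Psi_d(u)=\begin{cases}B_n^K(a,u)-C(u),&u\le d,\\-C(d),&u>d.\end{cases}$$

We prove by backward induction that $Y_n^K(a,\cdot)-C$ is nonincreasing and that $Y_n^K\ge Y_{n+1}^K$. Both statements are clear for $n\ge K$.

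Suppose they hold for $n+1$, where $n<K$. Since $B_n^K\ge0$, the function $\Psi_d$ is nonincreasing. Raising $z$ therefore lowers the expectation, and it also shrinks the range of $d$. This proves the first statement.

For $n=K-1$ the second statement follows from $\Psi_d\ge-C(d)$. For $n<K-1$, replacing $n$ by $n+1$ lowers $B^K_n$ and makes the waiting time stochastically larger. Both changes lower the expectation. ∎

### 3.2 Infinite number of catches

**Lemma 3.** *For each $n$, $Y_n^K\to Y_n$ uniformly. Equation (5) holds with $Y,B$ in place of $Y^K,B^K$. Any Borel choice of maximizers in this equation defines an optimal departure time.*

*Proof.* For $K\ge n$,

$$0\le Y_n-Y_n^K\le\Delta(0)\,E\big(N^\circ(b)-(K-n)\big)^+ .$$

This proves the first two claims.

Let $\tau$ be defined by maximizers, and put $H(u)=g(M(u))-g(0)-C(u)+C(0)$. Applying the equation $k$ times gives

$$Y_0(0,0)=E[H(\tau);\,\tau<T_k]+E[H(T_k)+Y_k(M(T_k),T_k);\,\tau\ge T_k].$$

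The last term tends to zero, because $Y$ is bounded, $\sup|H|$ is integrable and $P(T_k\le b)\to0$. ∎

**Theorem 1.** *Assume (A) and (B). Then $(Y_n)$ is the unique uniformly bounded Borel solution of*

$$Y_n(a,z)=\int_z^b\bar F_n(u-z)\,\big[h_n(u-z)B_n(a,u)-C'(u)\big]^+du,\tag{6}$$

*with $B_n$ given by (4). The deadlines*

$$d_n(a,z)=\inf\{u\in(z,b):\ h_n(u-z)B_n(a,u)\le C'(u)\},\qquad\inf\emptyset=b,\tag{7}$$

*are monotone and optimal in the problem $(b,C)$. The giving-up time $d_n(a,z)-z$ is nonincreasing in $z$.*

*Proof.* Definition (3) has the following immediate consequence.

> $(\ast)$ $Y_n(a,z)$ depends on $b,C,z$ only through the number $b-z$ and the function $s\mapsto C'(z+s)$. It does not decrease when the number is raised or the function is lowered.

Since $C$ is convex, $Y_n$ is nonincreasing in $z$. It is nonincreasing in $a$ because $g$ is concave, and in $n$ by Lemmas 2 and 3. Hence $B_n(a,u)$ is nonincreasing in all three arguments.

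The quantity to be maximized in Lemma 3 is

$$\int_z^d\bar F_n(u-z)\,[h_n(u-z)B_n(a,u)-C'(u)]\,du .$$

The bracket is nonincreasing in $u$. Thus (7) is a maximizer and (6) holds. The number $d_n(a,z)-z$ is the Lebesgue measure of the set where the bracket is positive, so $d_n$ is Borel.

At fixed $u$, the bracket is nonincreasing in $n$ and $a$ and nondecreasing in $z<u$. At fixed $u-z$, it is nonincreasing in $z$. These facts give the stated monotonicity.

Finally, the absolute difference $D_n$ of two bounded solutions of (6) satisfies

$$D_n(a,z)\le E[D_{n+1}(a+X,z+S_{n+1});\ z+S_{n+1}\le b].$$

After $k$ iterations the right side is at most a constant times $P(N^\circ(b)\ge k)$. Hence $D_n=0$. ∎

## 4 Comparison of the departure times

An earlier arrival may produce a catch that prolongs the stay far beyond the departure of a later arrival. We show that in distribution the later arrival nevertheless departs later.

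Fix a bounded nondecreasing function $\varphi$ on $[0,b]$. For a bounded Borel function $A\ge\varphi$ and $z\le d\le b$ put

$$Q_n^{z,d}A=\int_z^d f_n(u-z)A(u)\,du+\bar F_n(d-z)\varphi(d),\qquad f_n=h_n\bar F_n .$$

This is the expectation of a payoff equal to $A(u)$ if the next catch comes at $u\le d$, and to $\varphi(d)$ otherwise. It is affine and nondecreasing in $A$. It is also nondecreasing in $d$, since $A(u)\ge\varphi(u)\ge\varphi(d)$ for $u\ge d$.

In the next lemma a multiplier is chosen to cancel the one term of unknown sign. A similar device appears in the work of Kaluza [9] and of de Bruijn and Erdős [5] on renewal sequences; see also [19].

**Lemma 4.** *Assume (A). Let $A\ge\varphi$ be bounded and nondecreasing, let $k\le n$, and let $z\le z'\le d$. Then*

$$Q_k^{z',d}A-A(z')\ \ge\ \rho\,\big(Q_n^{z,d}A-A(z')\big),\qquad\rho=\frac{\bar F_k(d-z')}{\bar F_n(d-z)}>0 .$$

*Proof.* For $z'<u\le d$ we have $h_k(u-z')\ge h_n(u-z)$. The ratio $\bar F_k(u-z')/\bar F_n(u-z)$ is therefore nonincreasing on $[z',d]$, and so is at least $\rho$. Consequently $f_k(u-z')\ge\rho f_n(u-z)$ on $(z',d]$.

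Subtract the right side of the asserted inequality from the left side. The terms containing $\varphi(d)-A(z')$ cancel, and what remains is

$$\int_{z'}^d[f_k(u-z')-\rho f_n(u-z)]\,[A(u)-A(z')]\,du+\rho\int_z^{z'}f_n(u-z)\,[A(z')-A(u)]\,du .$$

Both integrands are nonnegative. ∎

**Theorem 2.** *Assume (A), and let $\tau$ be the departure time for any monotone deadlines. Then the law of $\tau$ under $P_{n,a,z}$ is stochastically nondecreasing in $z$.*

*Proof.* Put

$$G_n(a,z)=E_{n,a,z}\,\varphi(\tau),\qquad A_n(a,z)=E\,G_{n+1}(a+X,z).$$

Both functions are at least $\varphi(z)$, and

$$G_n(a,z)=Q_n^{z,\,d_n(a,z)}A_n(a,\cdot).$$

Suppose first that $h_n=0$ for $n\ge K$. We prove two statements together by backward induction:

- (I) $G_n(a,z)\ge A_n(a,z)$ for all $a,z$;
- (II) $G_n(a,\cdot)$ is nondecreasing for all $a$.

For $n\ge K$ we have $G_n=\varphi(d_n)$, and both follow from the monotonicity of the deadlines. Assume both for $n+1$. Fix $a$ and $z$, and write $A=A_n(a,\cdot)$ and $d=d_n(a,z)$. By (II) for $n+1$, the function $A$ is nondecreasing.

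To prove (I), note that $d_{n+1}(a+x,z)\le d$ for $x\ge0$. Using (I) for $n+1$, we get

$$G_{n+1}(a+x,z)=Q_{n+1}^{z,\,d_{n+1}(a+x,z)}A_{n+1}(a+x,\cdot)\le Q_{n+1}^{z,d}\,G_{n+1}(a+x,\cdot).$$

Integration with respect to the law of $X$ gives $A(z)\le Q_{n+1}^{z,d}A$. Lemma 4, with $z'=z$ and the indices $n\le n+1$, then yields

$$G_n(a,z)=Q_n^{z,d}A\ge A(z).$$

To prove (II), let $z'>z$. If $G_n(a,z)\le A(z')$, then $G_n(a,z)\le G_n(a,z')$ by (I).

Suppose instead that $G_n(a,z)>A(z')$. Since $G_n(a,z)\le A(d)$, we have $d>z'$. Apply Lemma 4 with $k=n$, in which case $\rho\ge1$. As $d_n(a,z')\ge d$,

$$G_n(a,z')\ge Q_n^{z',d}A\ge A(z')+\rho\,\big(G_n(a,z)-A(z')\big)\ge G_n(a,z).$$

This completes the induction.

In general, replace $h_j$ by $0$ for $j\ge K$ and keep the same deadlines. This preserves (A), and it changes $\tau$ only on the event $\{T_{K+1}\le b\}$. The probability of that event tends to zero, so (II) passes to the limit. ∎

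A catch lowers the time since the last catch and raises the count. Even so, Brown's monotonicity of the former extends to the joint law.

**Corollary 1.** *Under (A), the vector $\xi(t)=(t-T_{N(t)},\,N(t),\,M(t))$ is stochastically nondecreasing in $t$ for the coordinatewise order.*

*Proof.* Let $D$ be a decreasing Borel set and let $b=t+1$. Put $d_n(a,z)=t$ if $z\le t$ and $(t-z,n,a)\notin D$, and put $d_n(a,z)=b$ otherwise. These deadlines are monotone. For $0\le z\le t$ we have $P_{0,0,z}(\tau>t)=P(\xi(t-z)\in D)$. By Theorem 2 this probability is nondecreasing in $z$. ∎

## 5 Construction of the optimal stopping times at several places

We first use Theorem 2 to compare different horizons.

**Lemma 5.** *Assume (A) and (B). Let $\tau$ and $\tilde\tau$ be the departure times given by (7) in the problems $(b,C)$ and $(\tilde b,\tilde C)$, both started at $(0,0,0)$. Suppose that $b\le\tilde b\le b+\delta$ and*

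$$\tilde C'(u)\le C'(u)\quad(0<u<b),\qquad\tilde C'(u+\delta)\ge C'(u)\quad(0<u<\tilde b-\delta).$$

*Then $\tau\le\tilde\tau$ a.s. and $\tilde\tau\le_{st}\tau+\delta$.*

*Proof.* By $(\ast)$, $\tilde B_n(a,u)\ge B_n(a,u)$ for $u\le b$. Hence $\tilde d_n\ge d_n$, which gives the first claim.

The second claim is trivial if $\delta\ge\tilde b$. Otherwise $(\ast)$ gives $\tilde B_n(a,u)\le B_n(a,u-\delta)$ for $\delta\le u\le\tilde b$. By (7),

$$\tilde d_n(a,z)\le\delta+d_n(a,z-\delta),\qquad\delta\le z\le\tilde b .$$

So the departure time for the deadlines $\tilde d$, started at $(0,0,\delta)$, is stochastically at most $\tau+\delta$. By Theorem 2 it is stochastically at least $\tilde\tau$. ∎

For concave $W$, the two conditions on derivatives hold for

$$C(u)=c(u)-W(t-u),\qquad\tilde C(u)=c(u)-W(t+\delta-u).\tag{8}$$

The first follows from the concavity of $W$, and the second from the convexity of $c$.

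**Lemma 6.** *Under (A) and (B), if $W$ is continuous and concave on $[0,t_0]$, then so is $\Gamma W$.*

*Proof.* Continuity was shown in Section 2. To prove concavity we replace the constraint $\tau\le t$ by a smooth penalty. The Moreau envelopes

$$W_k(x)=\max_{0\le y\le t_0}\{W(y)-k(x-y)^2\},\qquad x\in\mathbb R,$$

are concave and continuously differentiable. They decrease to $W$ uniformly on $[0,t_0]$. Put

$$v_k(t)=\sup_{\tau\le t_0}E\,[R(\tau)+W_k(t-\tau)],\qquad0\le t\le t_0,$$

and let $\tau_t$ be the optimal time supplied by Theorem 1.

The function $v_k$ is Lipschitz. The smooth function $s\mapsto E[R(\tau_t)+W_k(s-\tau_t)]$ lies below $v_k$ and touches it at $s=t$. Hence, at every interior point where $v_k$ is differentiable,

$$v_k'(t)=E\,W_k'(t-\tau_t).$$

Apply Lemma 5 with $b=\tilde b=t_0$ and with $W_k$ in (8). It shows that $t-\tau_t$ is stochastically nondecreasing in $t$. Since $W_k'$ is nonincreasing, so is $v_k'$. Thus $v_k$ is concave.

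It remains to show that $v_k(t)\to\Gamma W(t)$. We have $\Gamma W(t)\le v_k(t)\le\Gamma W(t)+E\eta_k$, where

$$\eta_k=\sup_{0\le u\le t_0}\big\{R(u)+W_k(t-u)-R(u\wedge t)-W(t-(u\wedge t))\big\}\ge0 .$$

Fix $\epsilon>0$ and consider three ranges of $u$.

- For $u\le t$, the expression in braces tends to zero uniformly.
- For $t<u\le t+\epsilon$, it is at most $R(u)-R(t)+W_k(0)-W(0)$.
- For $u>t+\epsilon$, it tends to $-\infty$ uniformly, because $W_k(t-u)\le\max W-k\epsilon^2$.

Since $R$ is right-continuous, $\eta_k\to0$ a.s. Also $\eta_k\le2\sup|R|+2\max|W|$, so $E\eta_k\to0$. Thus $\Gamma W$ is a pointwise limit of concave functions. ∎

We can now give the solution.

**Theorem 3.** *Suppose that each of the $m$ places satisfies (A) and (B).*

*(i) The functions $V_1,\dots,V_m$ are continuous and concave on $[0,t_0]$, and $V_1(t)$ is the value of a ticket of length $t$.*

*(ii) The following strategy is optimal. On reaching place $i$ with time $\ell$ left, put*

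$$\kappa(u)=c_i'(u)+V_{i+1}'(\ell-u),$$

*using the right derivative of $c_i$ and the left derivative of $V_{i+1}$. Let $Y,B$ solve (4) and (6) for this place, with $b=\ell$ and $C'=\kappa$. In state $(n,a,z)$, unless another fish comes first, leave at*

$$\ell\wedge\inf\{u\in(z,\ell):\ h_n(u-z)B_n(a,u)\le\kappa(u)\}.\tag{9}$$

*This deadline is nonincreasing in $n$ and $a$ and nondecreasing in $z$ and $\ell$. Moreover,*

$$V_i(\ell)=g_i(0)-c_i(0)+V_{i+1}(\ell)+Y_0(0,0).$$

*(iii) Under this strategy the vector $(\tau_1,\dots,\tau_m,\,t-\sum_i\tau_i)$ is stochastically nondecreasing in $t$ for the coordinatewise order.*

*Proof.* Concavity and continuity follow from (1) and Lemma 6 by backward induction. In particular $C(u)=c_i(u)-V_{i+1}(\ell-u)$ is continuous and convex, with right derivative $\kappa$.

By Theorem 1, the rule (9) attains $\Gamma_iV_{i+1}(\ell)$ and is monotone in $n,a,z$. Monotonicity in $\ell$ was shown in the proof of Lemma 5. The formula for $V_i$ follows from (3).

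Estimate (2), applied from the state $(n,a,z)$, shows that $Y_n$ is also continuous in $\ell$. The deadlines are therefore jointly Borel in $(a,z,\ell)$ and define a strategy. By Section 2 this strategy is optimal and earns $V_1(t)$. This proves (i) and (ii).

For (iii), let $q_i(\ell,\cdot)$ be the quantile function of the stay at place $i$ when time $\ell$ is left on arrival. Lemma 5, with $b=\ell$, $\tilde b=\ell+\delta$ and (8), gives

$$q_i(\ell,y)\le q_i(\ell+\delta,y)\le q_i(\ell,y)+\delta,\qquad0<y<1 .$$

Thus both $q_i(\ell,y)$ and $\ell-q_i(\ell,y)$ are nondecreasing in $\ell$. Take independent uniform variables $\zeta_1,\dots,\zeta_m$ and set

$$L_0=t,\qquad\theta_i=q_i(L_{i-1},\zeta_i),\qquad L_i=L_{i-1}-\theta_i .$$

The vector $(\theta_1,\dots,\theta_m,L_m)$ has the required law. By induction on $i$, each of its coordinates is nondecreasing in $t$. ∎

If $m=1$ and $c=0$, it is optimal to fish until the end. This gives the following extension of Brown's concavity theorem.

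**Corollary 2.** *Under (A) and (B), the function $t\mapsto Eg(M(t))$ is concave.*

**Example 1.** Let $h_n\equiv\alpha$ at place $i$. If $\alpha\Delta(a)\le\kappa(u)$, the same inequality holds for all larger $a$ and $u$. Then $Y$ vanishes there and $B_n(a,u)=\Delta(a)$. Since $B_n\ge\Delta$ always, (9) becomes

$$\tau_i=\ell\wedge\inf\{u:\ \alpha\Delta(M(u))\le c_i'(u)+V_{i+1}'(\ell-u)\}.$$

At the last place this is the rule in the example of [10]. The formula given there for the first stopping time lacks the term $V_2'$, which cannot be omitted. For two identical places with unit weights, $g(x)=1-e^{-x}$ and $c=0$, that formula never moves the angler. Yet after the first catch, starting afresh at the second place is strictly better than staying to the end.

**Example 2.** Part (iii) fails along sample paths. Take two places with unit weights, $g(x)=x$ and $c=0$. At the first, catches form a renewal process with a continuous, strictly decreasing failure rate $h$. At the second they form a Poisson process of rate $p=h(x_0)$, where $x_0>0$.

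Then $V_2(t)=pt$, and at the first place $B_n(a,u)=1+U_p(t-u)$, where

$$U_p(t)=\sup_{\tau\le t}E\,[N(\tau)-p\tau].\tag{10}$$

The function $U_p$ is concave by Theorem 3, and hence strictly increasing by Step 1 in Section 6. For $t>x_0$ the first deadline $d(t)$ is the root in $(x_0,t)$ of

$$h(d)\,\big(1+U_p(t-d)\big)=p .$$

It is strictly increasing in $t$. Note that the angler stays after his catch rate has fallen below $p$.

Let $t'>t$. With positive probability $d(t)<S_1<d(t')$, and all later waiting times that begin by time $t'$ are shorter than $x_0$. On this event the holder of the shorter ticket spends time $t-d(t)>0$ at the second place. The holder of the longer ticket spends no time there.

## 6 Necessity of the decreasing failure rate

Let $N$ be a renewal process whose waiting time has a continuous, proper distribution function $F$ with $F(0)=0$. The function $U_0$ in (10) is the renewal function. By [19] its concavity does not imply DFR. Concavity of the optimally stopped versions does.

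**Theorem 4.** *Such a distribution $F$ has decreasing failure rate if and only if $U_p$ is concave on $[0,\infty)$ for every $p>0$.*

*Proof.* If $F$ is DFR, apply Theorem 3 with $m=1$, $X=1$, $g(x)=x$, $c(u)=pu$ and arbitrary $t_0$.

Conversely, suppose that every $U_p$ is concave. Put

$$\omega=\sup\{x:F(x)<1\},\qquad\mu(r)=\int_0^r\bar F(s)\,ds,\qquad p^*=\sup_{r>0}\frac{F(r)}{\mu(r)}\in(0,\infty].$$

By Lemma 3,

$$U_p(t)=\max_{0\le r\le t\wedge\omega}J_p(t,r),\qquad J_p(t,r)=\int_0^r\big(1+U_p(t-s)\big)\,dF(s)-p\mu(r).$$

The function $U_p(t)$ is nondecreasing in $t$ and vanishes at $t=0$. It is jointly continuous, by (2) and the bound $|U_p(t)-U_{p'}(t)|\le t|p-p'|$.

If $p<p^*$, then $U_p$ is not identically zero. If $p^*<\infty$, then $U_{p^*}\equiv0$, because all the approximations (5) vanish.

*Step 1. For $0<p<p^*$, the function $U_p$ is strictly increasing.*

Otherwise, by concavity, it increases strictly on some interval $[0,t^*]$ with $t^*>0$ and is constant afterwards. Let $r$ be a maximizer at $t^*$. Since $U_p(t^*)>0$, we have $F(r)>0$. It follows that

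$$U_p(t^*+1)\ge J_p(t^*+1,r)>J_p(t^*,r)=U_p(t^*),$$

which is a contradiction.

*Step 2. For $0<p<p^*$, the maximizer $r(p,t)$ is unique and is continuous in $(p,t)$.*

Suppose that $r_1<r_2$ are both maximizers at $t$. Since $\mu(r_2)>\mu(r_1)$, we must have $F(r_2)>F(r_1)$. Use $r_2$ for horizons slightly above $t$, and $r_1<t$ for horizons slightly below $t$. For the one-sided derivatives of $U=U_p$, Fatou's lemma and dominated convergence give, respectively,

$$U'_+(t)\ge\int_0^{r_2}U'_+(t-s)\,dF(s),\qquad U'_-(t)\le\int_0^{r_1}U'_-(t-s)\,dF(s)<\infty .$$

The one-sided derivatives agree outside a countable set, which has $F$-measure zero. They are positive by Step 1 and concavity. Hence $U'_+(t)>U'_-(t)$, contrary to concavity.

The maximizer is therefore unique. Its continuity follows from the continuity of $J$ by Berge's maximum theorem.

*Step 3. Every $x\in(0,\omega)$ maximizes $F-q\mu$ over $[0,\omega)$ for some $q\ge0$.*

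If $F(x)=p^*\mu(x)$, take $q=p^*$. Suppose that $F(x)<p^*\mu(x)$, and fix any $t$ with $F(t)>F(x)$. We show that $r(p,t)=x$ for some $p\in(0,p^*)$.

For $r\le x$,

$$J_p(t,t\wedge\omega)-J_p(t,r)\ge F(t)-F(x)-pt .$$

Thus $r(p,t)>x$ for small $p$.

For $p$ close enough to $p^*$ we have $(1+U_p(t))F(x)<p\mu(x)$. This follows from $U_{p^*}\equiv0$ if $p^*$ is finite, and from $U_p\le U_0$ otherwise. For such $p$ we have $J_p(t',x)<0$ for all $t'\in[x,t]$, so $r(p,t')\ne x$ for all $t'\le t$. As $r(p,0)=0$, continuity in $t'$ forces $r(p,t)<x$.

Continuity in $p$ now gives $p_t\in(0,p^*)$ with $r(p_t,t)=x$. Put $q_t=p_t/(1+U_{p_t}(t))$. By concavity and monotonicity,

$$1-\frac st\le\frac{1+U_{p_t}(t-s)}{1+U_{p_t}(t)}\le1,\qquad0\le s\le t .$$

Dividing $J_{p_t}(t,x)\ge J_{p_t}(t,r)$ by $1+U_{p_t}(t)$, we obtain

$$F(x)-q_t\mu(x)\ge\Big(1-\frac rt\Big)F(r)-q_t\mu(r),\qquad0\le r\le t\wedge\omega .$$

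The case $r=0$ shows that $q_t\le F(x)/\mu(x)$. Letting $t\to\infty$ along a sequence on which $q_t$ converges proves the claim.

*Step 4. The distribution $F$ is DFR.*

On $[0,\omega)$ the function $\mu$ has the continuous positive derivative $\bar F$. Write $F=\psi\circ\mu$ there. By Step 3, the continuous function $\psi$ has a supporting line from above at every interior point, so it is concave.

Hence $F$ is locally absolutely continuous on $[0,\omega)$, with density $\psi'(\mu(x))\bar F(x)$. Its failure rate $\psi'(\mu(x))$ is nonincreasing. If $\omega$ were finite, this rate would be bounded near $\omega$, which would give $\bar F(\omega)>0$. Therefore $\omega=\infty$, and $F$ is DFR. ∎

The value of a two-place lake as in Example 2 is $U_p(t)+pt$, whatever the law $F$ at the first place. So for every continuous $F$ that is not DFR, concavity already fails for some horizon in a two-place model with linear utilities, no costs and a suitable Poisson second place.

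## 7 Conclusions

Under (A) and (B), the fishing problem with a deadline is solved for any number of places by the marginal rule (9) and the integral equation (6). The comparison of departure times in Theorem 2 is what carries concavity from one place to the preceding one. For renewal catches with a continuous law, decreasing failure rate is exactly the condition for this concavity to hold for all concave utilities and convex costs.

The results concern known laws, a prescribed order and no returns. Optional journeys that take time, and failure rates that also depend on the time since arrival, are not covered.

## References

1. K. Ano, Monotone multiple stopping and last-success problems, arXiv:2610.10237 (2026).
2. P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer, 1981.
3. M. Brown, Bounds, inequalities, and monotonicity properties for some specialized renewal processes, *Ann. Probab.* 8 (1980), 227–240.
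4. M. Brown, Further monotonicity properties for specialized renewal processes, *Ann. Probab.* 9 (1981), 891–895.
5. N. G. de Bruijn and P. Erdős, On a recursion formula and on some Tauberian theorems, *J. Res. Nat. Bur. Standards* 50 (1953), 161–164.
6. E. L. Charnov, Optimal foraging, the marginal value theorem, *Theor. Popul. Biol.* 9 (1976), 129–136.
7. Y. S. Chow, H. Robbins and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*, Houghton Mifflin, 1971.
8. T. S. Ferguson, A Poisson fishing model, in *Festschrift for Lucien Le Cam*, Springer, 1997, 235–244.
9. T. Kaluza, Über die Koeffizienten reziproker Potenzreihen, *Math. Z.* 28 (1928), 161–170.
10. A. Karpowicz and K. Szajowski, Time management in a Poisson fishing model, arXiv:0812.3651 (2008).
11. A. Karpowicz and K. Szajowski, Anglers' fishing problem, arXiv:1112.2271 (2011).
12. M. Kijima, Further monotonicity properties of renewal processes, *Adv. Appl. Probab.* 24 (1992), 575–588.
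13. M. Kramer and N. Starr, Optimal stopping in a size dependent search, *Sequential Anal.* 9 (1990), 59–80.
14. J. N. McNair, Optimal giving-up times and the marginal value theorem, *Amer. Naturalist* 119 (1982), 511–529.
15. J. M. McNamara, Optimal patch use in a stochastic environment, *Theor. Popul. Biol.* 21 (1982), 269–288.
16. J. G. Shanthikumar, DFR property of first-passage times and its preservation under geometric compounding, *Ann. Probab.* 16 (1988), 397–406.
17. N. Starr, Optimal and adaptive stopping based on capture times, *J. Appl. Probab.* 11 (1974), 294–301.
18. N. Starr and M. Woodroofe, *Gone fishin': optimal stopping based on catch times*, Technical report, Department of Statistics, University of Michigan, 1974.
19. Y. Yu, Concave renewal functions do not imply DFR interrenewal times, *J. Appl. Probab.* 48 (2011), 583–588.
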